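# An Integral Test for Risk-Aware Practical Fixed-Time Stabilization with Noisy Monotone Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which monotone sensors allow a controller to meet one deadline from every initial state, with prescribed probability, under white measurement noise. The plant has additive noise and an unconstrained input. It is globally Lipschitz, controllable in arbitrarily short time, and quantitatively observable, as are minimal linear systems and smooth Lipschitz strict-feedback systems. Its scalar output passes through an arbitrary nondecreasing characteristic, whose largest increment over an interval of length $\rho$ is $H(\rho)$. If $\int^\infty d\rho/(\rho H(\rho)^2)$ converges, then any deadline and any probability below one can be guaranteed for a suitable goal ball. If it diverges, then no controller guarantees any positive probability of being in a bounded set at a fixed time. In the divergent case, for an unbounded characteristic and a large enough goal ball, the optimal deadline from initial radius $R$ is asymptotic to $8n\sigma^2\int_1^R d\rho/(\rho H(\rho)^2)$, where $n$ is the state dimension and $\sigma^2$ the measurement noise intensity. The solvability criterion is extended to all linear plants with finitely many monotone sensors.

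## I. Introduction

A deadline that holds for every initial state is most useful when the initial state is unknown. The controller must then locate the state from measurements, and this takes time. Sensors are noisy and often compress large signals, so it is unclear whether that time can be bounded at all.

Finite-time stability [1] and fixed-time stability [2] are well understood under state feedback. There are output-feedback designs for exact measurements [3], and extensions to plants with process noise [4], [5]. Black, Fainekos, Hoxha and Panagou [6] posed the risk-aware problem: given a nonlinear sensor in white noise, reach a goal set within a fixed time with a prescribed probability. Their conditions are sufficient only. They assume that the initial estimate lies within a known distance of the state and that the observer error stays bounded with high probability. Whether the measurements can supply such an estimate in fixed time is left open. A recent survey [7] also lists the question of which deadlines a plant can meet as an open problem.

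Related work treats other aspects of limited sensing. Without measurement noise, saturated, quantized or binary outputs can suffice for stabilization or localization [8]–[10]. Data-rate theorems [11] and their counterparts for noisy nonlinear sensors [12] compare a long-run information rate with the instability of a linear plant, but do not address deadlines. Noisy binary search [13]–[15] locates a static scalar target at a fixed contrast, and Gretta and Price [16] found its sharp constant for monotone responses.

In the present problem the target moves, has several coordinates, and is seen with a contrast that depends on scale. Informally, at uncertainty $\rho$ the sensor is a Gaussian channel of capacity $H(\rho)^2/(8\sigma^2)$. Counting total information gives only a lower bound of order $\ln R/H(R)^2$ on the deadline. To obtain the true answer, one must show that different scales cannot be resolved at the same time.

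This paper makes the following contributions.

1. For plants with one monotone sensor that satisfy the Lipschitz, controllability and observability Assumptions 1–3, it proves that practical fixed-time stabilization with prescribed probability is possible if and only if
$$\int_1^\infty\frac{d\rho}{\rho H(\rho)^2}<\infty.$$
"Practical" means that the radius of the goal may depend on the deadline and the probability. If the test fails, the probability that can be guaranteed is zero.
2. If the test fails and the characteristic is unbounded, it finds the optimal deadline for large enough goal balls, including the leading constant. The leading term does not depend on the required probability.
3. For linear plants with any finite number of monotone sensors, it gives a necessary and sufficient condition that combines the test with the Kalman rank conditions.

For example, a sensor that grows like $\operatorname{sgn}(\zeta)(\ln|\zeta|)^\beta$, with $0<\beta\le1$, passes the test exactly when $\beta>1/2$.

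## II. Preliminaries and Problem Formulation

The Euclidean norm is $\|\cdot\|$, the Lebesgue measure of a set of times $E$ is $|E|$, and $a_+=\max\{a,0\}$. The letter $c$ denotes a constant that may change from line to line. By convention $1/\infty=0$.

### A. Mathematical Preliminaries

Consider the system
$$
\begin{aligned}
dx_t&=f(x_t,u_t)\,dt+\Sigma\,dw_t,\\
dy^i_t&=h_i(C_ix_t)\,dt+dv^i_t,\qquad i=1,\dots,q,
\end{aligned}\tag{1}
$$
with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. Here $w$ and $v$ are independent standard Wiener processes, $\Sigma$ is a constant matrix (possibly zero), and the $C_i$ are unit row vectors. Each $h_i:\mathbb R\to\mathbb R$ is nondecreasing and nonconstant, and may be discontinuous. Measurement noise $\sigma_i\,dv^i$ is covered by replacing $h_i$ with $h_i/\sigma_i$. The index is dropped when $q=1$.

**Definition 1.** The **contrast** of sensor $i$ at scale $\rho>0$ is
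$$H_i(\rho)=\sup_{\zeta\in\mathbb R}\,[h_i(\zeta+\rho)-h_i(\zeta)]\in(0,\infty].$$
For a positive nondecreasing function $G$ and $R\in[1,\infty]$, let
$$\Theta_G(R)=\int_1^R\frac{d\rho}{\rho\,G(\rho)^2}.$$

The contrast is nondecreasing and subadditive, so it is finite everywhere or nowhere. It is unbounded exactly when $h_i$ is unbounded.

**Assumption 1.** The function $f$ is continuous, and for some $L\ge1$, $\|f(x,u)-f(x',u)\|\le L\|x-x'\|$ for all $x,x',u$.

Solutions of $x_t=x_0+\int_0^tf(x_s,u_s)\,ds+\chi_t$ are called **companions** if they share a locally bounded input $u$ and a continuous path $\chi$ with $\chi_0=0$. Solutions with $\chi=0$ are **model trajectories**. The difference $\xi$ of two companions satisfies
$$\|\dot\xi_t\|\le L\|\xi_t\|,\qquad \|\xi_t\|\le e^{L|t-s|}\|\xi_s\|.\tag{2}$$
If a model trajectory $z$ has the same input as the plant, Grönwall's inequality gives
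$$\|x_t-z_t\|\le e^{Lt}(\|x_0-z_0\|+W_t),\qquad W_t=\sup_{s\le t}\|\Sigma w_s\|.\tag{3}$$
By Doob's inequality, $\mathbb E W_t^2\le ct$.

**Assumption 2.** For any two states and any $t>0$, some bounded input steers a model trajectory from the first state to the second in time $t$.

**Assumption 3.** There is one sensor, and there are $K\ge1$ and $\alpha\in(0,1]$ such that the difference $\xi$ of any two distinct companions satisfies
$$\big|\{t\in[0,T]:|C\xi_t|\le\eta\|\xi_t\|\}\big|\le K(1+T)\eta^\alpha\qquad\text{for all }T,\eta>0.\tag{4}$$

**Lemma 1 (Standard Plants).** Assumptions 1–3 hold for

1. controllable and observable linear systems with one output;
2. strict-feedback systems $f^i=x^{i+1}+\phi_i(x^1,\dots,x^i)$, with $x^{n+1}=u$ and $Cx=x^1$, where superscripts denote components and the $\phi_i$ are smooth with bounded gradients.

In the linear case, (4) requires observability only.

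*Proof.* See Appendix I. ∎

The next lemma says that only a few well-separated trajectories can dwell near a few output values. It is used in both the lower bound and the control design.

**Lemma 2 (Incidence).** Let Assumption 1 hold. Consider a family of companions on $[0,T]$ whose nonzero differences satisfy (4). Suppose that each member $x$ has a set $E_x\subset[0,T]$ with $|E_x|\ge\mu>0$. Suppose also that, for each $t$, the set $\{Cx_t:t\in E_x\}$ is covered by at most $Q$ intervals of length $\lambda$. Then one can select at most $2QT/\mu$ members such that every member starts within distance
$$D=\lambda e^{LT}\left(\frac{2KQT(1+T)}{\mu^2}\right)^{1/\alpha}$$
of a selected one.

*Proof.* See Appendix II. ∎

### B. Problem Formulation

A controller is any causal measurable function of the output path and an independent random seed. It is **admissible** if, from every $x_0$, the closed loop has a weak solution, unique in law, whose input is almost surely locally bounded. This law is denoted by $\mathbb P_{x_0}$.

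**Definition 2.** A set $\mathcal S_g$ is **$p_g$-stabilizable with deadline $T$** if some admissible controller achieves
$$\mathbb P_{x_0}\{x_t\in\mathcal S_g\}\ge p_g\qquad\text{for all }x_0\in\mathbb R^n\text{ and all }t\ge T.$$

This is a practical variant of the notion in [6]. Merely passing through the goal does not count, and stability in probability over the infinite horizon is replaced by a bound at each time. The goal must be allowed to depend on $p_g$, since noise limits the attainable accuracy even for linear plants with linear sensors.

Let $T^*(R,r,p_g)$ be the infimum of the times $T$ for which some admissible controller achieves $\mathbb P_{x_0}\{\|x_T\|\le r\}\ge p_g$ whenever $\|x_0\|\le R$.

**Problem 1.** Given $p_g\in(0,1)$ and $T>0$, decide whether some bounded set is $p_g$-stabilizable with deadline $T$. If none is, determine how $T^*(R,r,p_g)$ grows with $R$.

## III. Risk-Aware Fixed-Time Stabilization with Monotone Sensors

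This section proves a lower bound for all controllers and then constructs a controller that matches it. Both arguments divide the scales into blocks of nearly constant contrast.

Let $G$ be positive, nondecreasing and unbounded, and let $\epsilon>0$. For integers $j\ge0$, define
$$
\begin{gathered}
\kappa_j=(1+\epsilon)^j,\qquad k_j=\min\{k\in\mathbb Z_{\ge0}:G(e^k)>\kappa_j\},\\
\ell_j=\big(\min\{k_{j+1}-1,\ln R\}-k_j\big)_+ .
\end{gathered}\tag{5}
$$
If $\ell_j>0$, then $\kappa_j<G\le\kappa_{j+1}$ on $[e^{k_j},e^{k_j+\ell_j}]$. The substitution $\rho=e^k$ gives, for every $j_0$,
$$\sum_{j\ge j_0}\frac{\ell_j}{\kappa_{j+1}^2}\le\Theta_G(R)\le\Theta_G(e^{k_{j_0}})+\sum_{j\ge j_0}\frac{\ell_j+1}{\kappa_j^2}.\tag{6}$$

### A. A Lower Bound on the Deadline

The bound is stated for several sensors, for later use. Sensor $i$ is **blind** on a subspace $\mathcal V$ if $C_i\xi\equiv0$ for all differences of companions that start in $\mathcal V$.

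**Lemma 3 (Lower Bound).** Let Assumption 1 hold, and let $\mathcal V$ be a subspace of dimension $d\ge1$. Suppose that each sensor either is blind on $\mathcal V$ or satisfies (4) for distinct companions that start in $\mathcal V$. Let $G$ be positive, finite, nondecreasing and unbounded, with $G^2\ge\sum_{i\text{ not blind}}H_i^2$. Then for all $\epsilon\in(0,1/10)$, $p\in(0,1)$ and $r>0$, there is a constant $c$ such that
$$T^*(R,r,p)\ge(1-8\epsilon)\,8d\,\Theta_G(R)-c\qquad\text{for all }R\ge1.$$

*Proof.* Fix an admissible controller and a time $T$ with $\mathbb P_\theta\{\|x_T\|\le r\}\ge p$ for all $\|\theta\|\le R$. The index $j_0$ below is chosen large, independently of $T$, $R$ and the controller.

*Step 1: A common probability space.* Take the closed-loop solution from $x_0=0$. For $\theta\in\mathcal V$, let $x^\theta$ be its companion from $\theta$, and put $g^\theta_t=(h_i(C_ix^\theta_t))_{i\le q}$. Since $G$ is finite, (2) shows that $g^\theta-g^0$ is bounded on $[0,T]$.

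Let $\bar g$ be progressively measurable with $\bar g-g^0$ bounded. Girsanov's theorem gives an equivalent measure $\mathbb Q^{\bar g}$ under which $w$ and $y-\int\bar g\,dt$ are independent standard Wiener processes. By uniqueness in law, $x^\theta$ under $\mathbb Q^{g^\theta}$ is the closed-loop state from $\theta$. We therefore write $\mathbb P_\theta=\mathbb Q^{g^\theta}$.

Call $\zeta$ a **$\rho$-sensitive** point of sensor $i$ if $h_i(\zeta+\rho)-h_i(\zeta-\rho)>1$. Let $\mathcal A^\theta(\rho)$ be the set of $t\le T$ at which $C_ix^\theta_t$ is $\rho$-sensitive for some non-blind sensor $i$. These sets increase with $\rho$.

*Step 2: One block of scales.* Call $j\ge j_0$ **long** if $\ell_j\ge(1+T)\kappa_{j+1}$. Fix a long $j$ and write
$$\ell=\ell_j,\quad\kappa=\kappa_{j+1},\quad\rho_-=e^{k_j},\quad\rho_+=e^{k_j+\ell},\quad s_j=(1-4\epsilon)\frac{8d\ell}{\kappa^2}.$$
Then $G(\rho_+)\le\kappa$, $\rho_+\le R$ and $s_j\ge(1+T)/\kappa$.

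Let $\mathcal X_0\subset\mathcal V$ be a cube of diameter $R$ centered at the origin. Partition it into congruent cubes with diameter between $\rho_+e^{-LT}/4$ and $\rho_+e^{-LT}/2$. Fix one such cube $J$, with center $\theta_J$. By (2), for all $\theta\in J$ the output $C_ix_t^\theta$ lies in the interval $I^i_t$ of length $\rho_+$ centered at $C_ix_t^{\theta_J}$.

Let $\mathcal A_J$ be the set of $t\le T$ at which some non-blind $h_i$ rises by more than $1$ across $I^i_t$. For a non-blind sensor, let $\bar g^i_t$ be the mean of the values of $h_i$ at the two ends of $I^i_t$. For a blind sensor, let $\bar g^i_t=h_i(C_ix_t^{\theta_J})$. For every $\theta\in J$,
$$\mathcal A_J\subset\mathcal A^\theta(\rho_+),\qquad\|g^\theta_t-\bar g_t\|^2\le\begin{cases}\kappa^2/4,&t\in\mathcal A_J,\\ q/4,&t\notin\mathcal A_J.\end{cases}\tag{7}$$
Define the stopping time $\tau=\min\{T,\inf\{t:|\mathcal A_J\cap[0,t]|\ge s_j\}\}$ and the event
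$$F_j^\theta=\{\tau=T,\ \|x^\theta_T\|\le r\}\cup\{|\mathcal A^\theta(\rho_-)\cap[0,\tau]|\ge\epsilon s_j\}.$$
This event is determined by time $\tau$. If $\|x_T^\theta\|\le r$ and $F_j^\theta$ does not occur, then $\tau<T$, and hence
$$|\mathcal A^\theta(\rho_+)\setminus\mathcal A^\theta(\rho_-)|\ge(1-\epsilon)s_j.\tag{8}$$

*Step 3: On each sample path, $F_j^\theta$ occurs for few $\theta$.* By (2), the set of $\theta$ with $\|x_T^\theta\|\le r$ has diameter at most $2re^{LT}$.

Next fix a non-blind sensor $i$. By subadditivity, $h_i$ rises by at most $3\kappa$ across the $\rho_-$-neighborhood of $I_t^i$. By monotonicity, $I^i_t$ therefore contains at most $3\kappa$ points that are $\rho_-$-sensitive and pairwise more than $2\rho_-$ apart. So its $\rho_-$-sensitive points are covered by at most $3\kappa$ intervals of length $4\rho_-$.

In the second part of $F_j^\theta$, some sensor accounts for a time of at least $\mu=\epsilon s_j/q\ge\epsilon(1+T)/(q\kappa)$. Apply Lemma 2 to each non-blind sensor with $Q=3\kappa$ and $\lambda=4\rho_-$. It follows that $\{\theta\in J:F_j^\theta\text{ occurs}\}$ is covered by at most $c\kappa^2$ balls of radius $c\kappa^{c}\rho_-e^{LT}$, with $c$ independent of $T$, $R$ and $j$. Its fraction of the volume of $J$ is thus at most
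$$c\kappa^ce^{2dLT-d\ell}\le e^{-(1-\epsilon)d\ell}.\tag{9}$$
The inequality holds for large $j_0$ because $\kappa\le\ell$ and $T\le\ell/\kappa$.

*Step 4: Change of measure.* This step is the likelihood-ratio argument behind the strong converse for channel coding [17]. Let $\Lambda$ be the density of $\mathbb P_\theta$ with respect to $\mathbb Q^{\bar g}$ up to time $\tau$. Then
$$\ln\Lambda=\int_0^\tau(g^\theta-\bar g)^\top(dy-g^\theta dt)+\frac12\int_0^\tau\|g^\theta-\bar g\|^2dt.$$
By (7), for large $j_0$,
$$\int_0^\tau\|g^\theta-\bar g\|^2dt\le\frac{\kappa^2s_j+qT}{4}\le2(1-3\epsilon)d\ell.$$
Itô's isometry and Chebyshev's inequality give $\mathbb P_\theta\{\ln\Lambda>(1-2\epsilon)d\ell\}\le2/(\epsilon^2\ell)$. Hence
$$\mathbb P_\theta(F_j^\theta)\le\frac{2}{\epsilon^2\ell}+e^{(1-2\epsilon)d\ell}\,\mathbb Q^{\bar g}(F_j^\theta).$$
The measure $\mathbb Q^{\bar g}$ is the same for all $\theta\in J$. By (9) and Fubini's theorem, the average of the right side over $J$ is at most
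$$\frac{2}{\epsilon^2\ell}+e^{-\epsilon d\ell}\le\frac{3}{\epsilon^2\kappa_{j+1}}.$$

*Step 5: Adding the blocks.* Choose $j_0$ so that these bounds sum to less than $p$. Averaging over $\mathcal X_0$ gives a $\theta$ with $\sum_{j\text{ long}}\mathbb P_\theta(F_j^\theta)<p$. On some sample path, therefore, $\|x_T^\theta\|\le r$ and no $F_j^\theta$ occurs. The sets in (8) are disjoint for different $j$, so
$$T\ge(1-5\epsilon)\,8d\sum_{j\text{ long}}\frac{\ell_j}{\kappa_{j+1}^2}.$$
For large $j_0$, the remaining indices $j\ge j_0$ satisfy
$$8d\sum_{j\text{ not long}}\frac{\ell_j}{\kappa_{j+1}^2}\le8d(1+T)\sum_{j\ge j_0}\frac1{\kappa_{j+1}}\le\epsilon(1+T).$$
Together with (6), this gives $T\ge(1-5\epsilon)(1+\epsilon)^{-3}8d\,\Theta_G(R)-c$, which implies the claim. ∎

### B. Control Design

Assumptions 1–3 hold throughout this subsection. The controller moves the output to a place where the sensor is sensitive, much as feedback biasing does for a quantizer [18].

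If $H(\rho)>\kappa$, monotonicity provides $\zeta^*$ and $\bar h$ such that
$$\pm(h(\zeta)-\bar h)\ge\kappa/2\qquad\text{whenever }\pm(\zeta-\zeta^*)\ge\rho.\tag{10}$$

Let $z$ be a model trajectory, $I$ a time interval and $\gamma\in(0,1)$. A **probe of $z$ at offset $a$** works as follows. Choose a state $z^*$ with $Cz^*=\zeta^*+a$, and cut $I$ into equal pieces. In the first fraction $\gamma$ of each piece, steer $z$ to $z^*$. In the rest, apply zero input. If the pieces are short enough, then
$$|Cz_t-\zeta^*-a|\le1$$
on the union $I'$ of the zero-input parts, and $|I'|=(1-\gamma)|I|$. The reading of the probe is
$$Y=\int_{I'}(dy_t-\bar h\,dt)=\int_{I'}(h(Cx_t)-\bar h)\,dt+\nu,$$
where $\nu\sim\mathcal N(0,|I'|)$ is independent of everything before $I$.

A procedure is **finite** if, given its starting data, its duration is deterministic and it has finitely many possible input functions and results. The first procedure is a form of probabilistic bisection [13], [14], analyzed with the standard exponential-weights potential [19].

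**Lemma 4 (Search).** Let $\rho\ge1$, $H(\rho)>\kappa>0$, $\Delta>0$ and $\beta,\gamma\in(0,1)$. Let $z^1,\dots,z^M$ be model trajectories from given states, driven by the applied input, with $\ln M\le\beta^2\kappa^2\Delta/8$. Put
$$E_j=\{t\le\Delta:|Cz^j_t-\zeta^*|\le9\rho\}.$$
There is a finite procedure of duration $\Delta$ such that, for every $j$ and every initial state of the plant,
$$\mathbb P\Big\{\sup_{t\le\Delta}\|x_t-z_t^j\|\le\rho\ \text{ and }\ |E_j|<(1-\beta-2\gamma)\Delta\Big\}\le\frac5{\gamma^2\kappa^2\Delta}.$$

*Proof.* Let $o^j_t=C(z_t^j-z_t^1)$. By (2), these functions are bounded and Lipschitz on $[0,\Delta]$, uniformly in the input. Divide $[0,\Delta]$ into $N$ equal slots, with $N$ so large that each $o^j$ varies by at most $1$ in a slot.

Put $\vartheta=\beta\kappa/2$. Let $\psi$ be continuous, odd and nondecreasing, equal to $0$ on $[0,5\rho]$ and to $1$ on $[6\rho,\infty)$. Start with scores $S^j=0$. At the beginning $t_i$ of slot $i$, let $a_i$ be the least solution of
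$$\sum_je^{\vartheta S^j}\psi(o^j_{t_i}-a_i)=0,\tag{11}$$
which exists by the intermediate value theorem. Put $b_i^j=\psi(o^j_{t_i}-a_i)$. Probe $z^1$ at offset $-\lfloor a_i\rfloor$, read $Y_i$, and add $b^j_iY_i$ to each $S^j$. The $a_i$ lie within $6\rho$ of the convex hull of the values $o^j_{t_i}$. They are therefore bounded independently of $N$, and the procedure is finite.

For $|b|\le1$, convexity gives $e^{\vartheta bY}\le\cosh(\vartheta Y)+b\sinh(\vartheta Y)$. By (11), slot $i$ multiplies $\sum_je^{\vartheta S^j}$ by at most $\cosh(\vartheta Y_i)\le e^{\vartheta^2Y_i^2/2}$. Each final score therefore satisfies
$$S^j\le\frac{\ln M}{\vartheta}+\frac\vartheta2\sum_iY_i^2.\tag{12}$$

Now suppose that $\|x_t-z_t^j\|\le\rho$ throughout. On the reading set $I'_i$, the number $o^j_{t_i}-a_i$ is within $3$ of $Cz_t^j-\zeta^*$ and within $4\rho$ of $Cx_t-\zeta^*$. By (10) and the definition of $\psi$,
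$$b_i^j\,(h(Cx_t)-\bar h)\ge|b_i^j|\,\kappa/2\qquad\text{on }I_i'.$$
Moreover, $|b_i^j|<1$ implies $I'_i\subset E_j$. Hence
$$S^j\ge\frac\kappa2\big((1-\gamma)\Delta-|E_j|\big)+\sum_ib_i^j\nu_i.\tag{13}$$
The last sum has mean zero and variance at most $\Delta$. It is therefore at least $-\gamma\kappa\Delta/2$, except with probability $4/(\gamma^2\kappa^2\Delta)$.

On the reading sets, $Cx_t$ is bounded independently of $N$. Since $h$ is locally bounded, $Y_i-\nu_i=O(1/N)$ uniformly. Also, $\sum_i\nu_i^2\to(1-\gamma)\Delta$ in probability as $N\to\infty$. For large $N$ we thus have $\sum_iY_i^2\le\Delta$, except with probability $1/(\gamma^2\kappa^2\Delta)$.

Outside these two exceptional events, (12) gives $S^j\le\beta\kappa\Delta/2$. Then (13) gives $|E_j|\ge(1-\beta-2\gamma)\Delta$. ∎

A procedure **converts accuracy $R$ into accuracy $r$ with risk $\delta$** if, given any estimate within $R$ of the initial state, it returns an estimate within $r$ of the final state with probability at least $1-\delta$. Such procedures can be run in succession, and their risks add.

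The next lemma uses one search to produce a short list and a second search to choose from it. This two-pass structure appears in [16] for a static scalar target. Here Lemma 2 supplies the short list.

**Lemma 5 (Refinement).** For each $\epsilon>0$ there are $\kappa_*$ and $c$ with the following property. If $k\ge0$, $\ell\ge\kappa\ge\kappa_*$ and $H(e^k)>\kappa$, then a finite procedure converts accuracy $e^{k+\ell}$ into accuracy $e^{k+\kappa}$ with risk $c/\kappa$, in time at most $(1+\epsilon)8n\ell/\kappa^2$.

*Proof.* Fix $\gamma\in(0,1/9)$ with $(1+\gamma)(1-\gamma)^{-1}(1-4\gamma)^{-2}\le1+\epsilon$. Put
$$\Delta_1=\frac{8n\ell}{(1-4\gamma)^2\kappa^2},\qquad\Delta_2=\gamma\Delta_1.$$
We first construct a round of duration $\Delta_1+\Delta_2$ that reaches accuracy $e^{k+\gamma\ell}$ with risk $c/\ell$.

Write $o(\ell)$ for a quantity whose ratio to $\ell$ tends to zero as $\kappa_*\to\infty$, uniformly in $k\ge0$ and $\ell\ge\kappa\ge\kappa_*$. Since $\Delta_1\ge1/\ell$, the quantities $\Delta_i$, $|\ln\Delta_i|$ and $\ln\ell$ are all $o(\ell)$. The event $W_{\Delta_1+\Delta_2}>\ell$ has probability at most $c/\ell$ and is counted as a failure.

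*First pass.* Start model trajectories from an $e^k$-net of the initial ball, with at most $(3e^\ell)^n$ points. By (3), one of them stays within
$$\rho_1=e^{L\Delta_1}(e^k+\ell)$$
of the state. Apply Lemma 4 with $\rho_1$, $\Delta_1$ and $\beta=1-3\gamma$. Its condition on $M$ holds for large $\kappa_*$. Except with probability $c/\ell$, this trajectory has $|E_j|\ge\gamma\Delta_1$.

Apply Lemma 2, with $Q=1$ and $\lambda=18\rho_1$, to all trajectories with $|E_j|\ge\gamma\Delta_1$. It selects at most $2/\gamma$ of them, with $D\le e^{k+o(\ell)}$. Keep these, or an arbitrary trajectory if there are none. Unless a failure has occurred, one kept trajectory stays within
$$\rho_2=e^{L(\Delta_1+\Delta_2)}(e^k+D+\ell)\le e^{k+o(\ell)}$$
of the state for the entire round. It can be taken to be the kept trajectory that started nearest to $x_0$, so it is determined before the second pass.

*Second pass.* Apply Lemma 4 to the kept trajectories with $\rho_2$, $\Delta_2$ and $\beta=\gamma$. The condition on $M$ again holds for large $\kappa_*$. Except with probability $c/\ell$, the close trajectory has $|E_j|\ge2\Delta_2/3$. Return the endpoint of a trajectory with the largest $|E_j|$.

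The outputs of the returned trajectory and the close one differ by at most $18\rho_2$ on a set of measure at least $\Delta_2/3$. Define $\eta$ by $K(1+\Delta_2)\eta^\alpha=\Delta_2/4$. By (4), the two trajectories are within $18\rho_2/\eta$ of each other at some time. For large $\kappa_*$, the final error is therefore at most
$$\rho_2+18\rho_2e^{L\Delta_2}/\eta\le e^{k+o(\ell)}\le e^{k+\gamma\ell}.$$

Finally, run rounds with parameters $\ell,\gamma\ell,\gamma^2\ell,\dots$ for as long as the parameter is at least $\kappa$. The durations and risks form geometric series with the stated bounds. ∎

**Lemma 6 (Descent).** Let $h$ be unbounded and $\epsilon,\delta\in(0,1)$. There is an $r$ such that, for every $R\ge1$, a finite procedure converts accuracy $R$ into accuracy $r$ with risk $\delta$, in time at most
$$(1+\epsilon)^3\,8n\,\Theta_H(R)+\delta.$$
If $\Theta_H(\infty)<\infty$, then $r$ can be chosen so that the time is at most $\delta$ for every $R$.

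*Proof.* Use (5) with $G=H$. Put $r_j=e^{k_j+\kappa_j}$ and $r=r_{j_0}$. Since
$$\ln\min\{R,r_{j+1}\}\le k_j+(\ell_j+1+\kappa_{j+1}),$$
Lemma 5 converts accuracy $\min\{R,r_{j+1}\}$ into accuracy $r_j$. Apply it to all $j\ge j_0$ with $r_j<R$, in decreasing order. The total risk is at most $c\sum_{j\ge j_0}\kappa_j^{-1}$, and the total time is at most
$$(1+\epsilon)\,8n\sum_{j\ge j_0}\frac{\ell_j+1+\kappa_{j+1}}{\kappa_j^2}.\tag{14}$$
For large $j_0$, the first claim follows from (6). If $\Theta_H(\infty)<\infty$, then (14) is bounded by its value at $R=\infty$, which is the tail of a convergent series. ∎

It remains to find an initial error bound. The following procedure is a noisy, accelerated version of the zooming-out step of [9].

**Lemma 7 (Acquisition).** Let $h$ be unbounded, $\delta\in(0,1)$ and $z_0\in\mathbb R^n$. There is a procedure that runs through a fixed sequence of stages, each with a fixed bounded input, and has the following properties.

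1. From every $x_0$, it almost surely stops at the end of some stage, before time $\delta$.
2. It returns a point $\hat x$ and a radius $R$, determined by that stage, such that the final state satisfies $\|x-\hat x\|\le R$ with probability at least $1-\delta$.
3. The probability of continuing beyond stage $j$ tends to zero as $j\to\infty$, uniformly for bounded $\|x_0-z_0\|$.

*Proof.* Let $z$ be the model trajectory from $z_0$. In stage $j\ge j_0$, put $\kappa=2^j$ and $\eta=8L/\kappa$, and choose $\rho\ge2^j$ with $H(\rho)>\kappa$. The duration $\Delta_j$ is the least multiple of $2/\kappa$ that exceeds $2K\eta^\alpha$. For large $j_0$, $\sum_j\Delta_j<\min\{\delta,1/(2L)\}$.

Divide the stage into slots of length $1/\kappa$. Probe $z$ at offsets $3\rho$ and $-3\rho$ alternately, with $\gamma=1/2$. Stop if every reading has the sign of its offset. In that case return the current $z$ and $R=6\kappa\rho$.

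Let $\Gamma_j$ be the event that, during the stage, $\Sigma w$ stays within $1$ of its starting value and every reading has $|\nu|<1/4$. Then
$$\mathbb P(\Gamma_j^c)\le c\Delta_j+2\kappa e^{-\kappa/16}.$$
These bounds sum to at most $\delta$ for large $j_0$. By (10), on $\Gamma_j$ a reading has sign $\pm$ whenever $\pm(Cx_t-\zeta^*)\ge\rho$ on its reading set.

By (3), $\|x_t-z_t\|\le2(\|x_0-z_0\|+W_1)$ in all stages. If this bound is at most $\rho$ and $\Gamma_j$ occurs, the procedure stops by stage $j$. This proves 3), and hence 1).

For 2), suppose that $\Gamma_j$ occurs and the procedure stops at stage $j$. Let $x'$ be the model trajectory that agrees with the state at the start of the stage, and put $\xi=x'-z$. Then $\|x-x'\|\le2$ during the stage, so we may assume $\xi\ne0$.

By (4), there is a time $t^*$ in the stage with $|C\xi_{t^*}|>\eta\|\xi_{t^*}\|$. On the pair of slots containing $t^*$, (2) gives $\|\xi_t-\xi_{t^*}\|\le(\eta/2)\|\xi_{t^*}\|$. If $\|\xi_{t^*}\|\ge2\kappa\rho$, then $C\xi_t$ has constant sign and modulus at least $8\rho$ on both slots. Both readings would then have this sign, because $8\rho-3\rho-3\ge\rho$. This contradicts stopping. Hence $\|\xi_{t^*}\|<2\kappa\rho$, and the final error is at most $4\kappa\rho+2\le R$. ∎

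### C. The Integral Test

**Theorem 1.** Consider (1) with one monotone sensor, under Assumptions 1–3.

(i) If $\Theta_H(\infty)<\infty$, then for every $T>0$ and $p_g\in(0,1)$, some ball about the origin is $p_g$-stabilizable with deadline $T$.

(ii) If $\Theta_H(\infty)=\infty$, then for every admissible controller and all $T,r>0$,
$$\inf_{x_0\in\mathbb R^n}\mathbb P_{x_0}\{\|x_T\|\le r\}=0.$$

(iii) If $\Theta_H(\infty)=\infty$ and $h$ is unbounded, then for every $p_g\in(0,1)$ there is an $r_0$ such that, for each $r\ge r_0$,
$$T^*(R,r,p_g)\sim8n\int_1^R\frac{d\rho}{\rho H(\rho)^2}\qquad\text{as }R\to\infty.$$

*Proof.* (i) Convergence of the integral forces $h$ to be unbounded. Take $\delta<\min\{T/3,(1-p_g)/5\}$. Run Lemma 7 with $z_0=0$, followed by Lemma 6. By time $2\delta$, this gives an estimate of some fixed accuracy $r'$ with probability at least $1-2\delta$.

Steer the model trajectory from this estimate to the origin, arriving at time $T$. On the successful event, (3) gives $\|x_T\|\le e^{LT}(r'+2W_T)$. So there is an $r''$ with
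$$\mathbb P_{x_0}\{\|x_T\|\le r''\}\ge1-3\delta\qquad\text{for every }x_0.$$

Restart the whole procedure at each multiple of $T$. The same bound then holds at every time $iT$ with $i\ge1$, because it does not depend on the starting state. The input is built from past readings, and almost surely each period has finitely many slots. The controller is therefore admissible.

Suppose a period starts with $\|x\|\le r''$. By Lemma 7, acquisition stops by a fixed stage except with probability $\delta$. In that case the input over the period belongs to a fixed finite family of bounded functions. Compare the state, by (3), with the corresponding model trajectories from the origin. Except with a further probability $\delta$, the state stays in a fixed ball throughout the period. This ball contains $x_t$ with probability at least $1-5\delta$ for every $t\ge T$.

(ii) Divergence forces $H$ to be finite. Apply Lemma 3 with $\mathcal V=\mathbb R^n$. Take $G=H$ if $h$ is unbounded, and $G(\rho)=\max\{H(\rho),\sqrt{\ln\rho}\}$ otherwise. In both cases $\Theta_G(\infty)=\infty$. Hence $T^*(R,r,p)\to\infty$ for every $p\in(0,1)$, which proves the claim.

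(iii) Lemma 3 gives the lower bound. For the upper bound, put $\delta=(1-p_g)/3$, and let $r(\epsilon)$ be the radius in Lemma 6. Convert accuracy $R$ into $r(\epsilon)$, then convert $r(\epsilon)$ into $r(1/2)$, and then steer the estimate to the origin in unit time. The last two steps take a time independent of $R$. By (3), the final state lies, with probability at least $p_g$, in a ball whose radius $r_0$ is independent of $R$ and $\epsilon$. Thus $\limsup_{R\to\infty}T^*/\Theta_H(R)\le8n(1+\epsilon)^3$, and $\epsilon$ is arbitrary. ∎

**Remark 1.** The controller uses large, rapidly switching inputs and many model trajectories. Its purpose is to establish what is attainable. The lower bound holds for all admissible controllers, including those subject to actuator or memory limits.

### D. Linear Plants with Several Sensors

Let $f(x,u)=Ax+Bu$. For a set $\mathcal M$ of sensors, put
$$\mathcal V_{\mathcal M}=\{x:C_iA^lx=0\text{ for all }i\in\mathcal M,\ l\ge0\}.$$
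Call $\mathcal M$ observable if $\mathcal V_{\mathcal M}=\{0\}$. If the full set is observable, define
$$H_*(\rho)=\max_{\mathcal M\text{ observable}}\ \min_{i\in\mathcal M}H_i(\rho).$$

**Theorem 2.** Consider (1) with a linear plant and $q$ monotone sensors. If $(A,B)$ is controllable, the full sensor set is observable, and $\Theta_{H_*}(\infty)<\infty$, then the conclusion of Theorem 1(i) holds. In every other case, the conclusion of Theorem 1(ii) holds.

*Proof. Necessity.* If $(A,B)$ is not controllable, some row $a\ne0$ has $ae^{At}B\equiv0$. Then $ax_T$ equals $ae^{AT}x_0$ plus a Gaussian variable with a fixed law, and the conclusion follows. If the full sensor set is not observable, apply Lemma 3 to its unobservable subspace, with $G(\rho)=\sqrt{1+\ln\rho}$.

Now suppose $\Theta_{H_*}(\infty)=\infty$. For each $\rho$, the set $\{i:H_i(\rho)>H_*(\rho)\}$ is not observable. Hence
$$H_*^{-2}\le\sum_{\mathcal M\text{ not observable}}\Big(\max_{i\notin\mathcal M}H_i\Big)^{-2}.$$
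So for some unobservable $\mathcal M$, the function $G=\sqrt q\max_{i\notin\mathcal M}H_i$ has $\Theta_G(\infty)=\infty$. In particular, $G$ is finite. If it is bounded, replace it by $\max\{G,\sqrt{\ln\rho}\}$.

Let $\mathcal V$ be a minimal nonzero $A$-invariant subspace of $\mathcal V_{\mathcal M}$. Each $\mathcal V\cap\mathcal V_{\{i\}}$ is invariant, so it equals $\mathcal V$ or $\{0\}$. In the first case sensor $i$ is blind on $\mathcal V$, and this covers all $i\in\mathcal M$. In the second case it satisfies (4) on $\mathcal V$, by Lemma 1. Lemma 3 now gives the conclusion.

*Sufficiency.* Let $\Pi_i$ be the orthogonal projection onto $\mathcal V_{\{i\}}^\perp$. Then $\Pi_ix$ is the state of a controllable, observable linear system with the single sensor $i$. Lemmas 5 and 7 apply to this system. If $\mathcal M$ is observable, then $x$ is a fixed linear function of $(\Pi_ix)_{i\in\mathcal M}$.

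We can thus estimate $x$ by running a procedure for each $i\in\mathcal M$ in turn, propagating all estimates with the model, and combining them. Suppose the total duration is at most $1$. By (3), waiting and combining then increase an error bound $R$ to at most $c(R+W_1)$.

Since $H_*$ is unbounded, some observable set consists of unbounded sensors. Apply Lemma 7 to each of them with risk $\delta/(2q)$, taking each starting guess from one common model trajectory. Bound $W_1$ by a constant, with risk $\delta/2$. This gives an acquisition procedure for $x$. By part 3) of that lemma, for bounded $x_0$ its input and result belong to a finite family with probability as close to one as desired.

Next let $H_*(e^k)>\kappa$ and $\ell\ge\kappa$, with $\kappa$ large. Choose an observable $\mathcal M$ with $H_i(e^k)>\kappa$ for all $i\in\mathcal M$. For each such $i$, apply Lemma 5 with $\kappa/2$ and $\ell+c$ in place of $\kappa$ and $\ell$. If these all succeed and $W_1\le\kappa$, the combined error is at most $c(e^{k+\kappa/2}+\kappa)\le e^{k+\kappa}$. So Lemma 5 holds for $H_*$, with risk $c/\kappa$ and duration at most $c'\ell/\kappa^2$, whenever this duration bound is at most $1$.

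Since $\Theta_{H_*}(\infty)<\infty$, the series (14) with the constant $c'$ is below $\delta$ for large $j_0$. The restriction on duration is then met at every step, and the last assertion of Lemma 6 holds for $H_*$. The proof of Theorem 1(i) now applies. ∎

## IV. Case Studies

This section evaluates the test in closed form for two examples.

### A. Compressive Sensors

Take any plant from Lemma 1, with measurement $dy=h(Cx)\,dt+\sigma\,dv$ and
$$h(\zeta)=\operatorname{sgn}(\zeta)\,\big(\ln(1+|\zeta|)\big)^\beta,\qquad0<\beta\le1.$$
This function is odd and concave on $[0,\infty)$, so its contrast is $2h(\rho/2)\sim2(\ln\rho)^\beta$. For any $p_g$ and a large enough goal ball, Theorem 1 applied to $h/\sigma$ gives the following.

| Sensor | One deadline for all $x_0$ | $T^*$ as $R\to\infty$ |
|---|---|---|
| $0<\beta<1/2$ | impossible | $\sim\dfrac{2n\sigma^2}{1-2\beta}(\ln R)^{1-2\beta}$ |
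| $\beta=1/2$ | impossible | $\sim2n\sigma^2\ln\ln R$ |
| $1/2<\beta\le1$ | possible | bounded |

Rounding the values of $h$ to a uniform grid changes the contrast by a bounded amount, so it leaves the table unchanged. A logarithmic amplifier, quantized or not, thus passes the test. Every saturating sensor fails it, however wide its linear range and however small $\sigma>0$ is.

### B. Position and Velocity Sensors

Let sensor 1 measure position and sensor 2 measure velocity. For a double integrator, a sensor set is observable exactly when it contains sensor 1. Thus $H_*=H_1$, and no velocity sensor can compensate for a position sensor that fails the test.

For a forced harmonic oscillator, each sensor alone is observable, so $H_*=\max\{H_1,H_2\}$. Here two sensors can pass the test together although each fails it alone.

To see this, construct odd functions $h_1,h_2$ that are concave and piecewise linear on $[0,\infty)$, both starting with slope $1$. Lower the slope of $h_1$ to a positive value so small that $\Theta_{H_1}$ gains at least $1$ on the new piece. Continue both functions linearly until this gain has accrued and the current line of $h_1$ has permanently overtaken $\ln(1+\zeta)$. Then exchange their roles, and repeat indefinitely. Both $\Theta_{H_i}(\infty)$ are infinite, while $H_*(\rho)\ge2\ln(1+\rho/2)$ gives $\Theta_{H_*}(\infty)<\infty$.

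## V. Conclusion

For plants satisfying Assumptions 1–3, one integral of the sensor contrast decides whether practical fixed-time stabilization is possible under white measurement noise. When the integral diverges and the sensor is unbounded, it also gives the optimal deadline to leading order for large enough goals. For linear plants, the solvability criterion extends to any finite collection of monotone sensors.

Non-monotone sensors, state-dependent noise, and safety constraints during probing are not covered. The smallest goal attainable with a given deadline and probability also remains to be determined.

## References

[1] S. P. Bhat and D. S. Bernstein, "Finite-time stability of continuous autonomous systems," *SIAM J. Control Optim.*, vol. 38, 2000.

[2] A. Polyakov, "Nonlinear feedback design for fixed-time stabilization of linear control systems," *IEEE Trans. Autom. Control*, vol. 57, 2012.

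[3] V. Andrieu, L. Praly, and A. Astolfi, "Homogeneous approximation, recursive observer design, and output feedback," *SIAM J. Control Optim.*, vol. 47, 2008.

[4] J. Yu, S. Yu, J. Li, and Y. Yan, "Fixed-time stability theorem of stochastic nonlinear systems," *Int. J. Control*, vol. 92, 2019.

[5] W. Li and M. Krstic, "Prescribed-time output-feedback control of stochastic nonlinear systems," *IEEE Trans. Autom. Control*, vol. 68, 2023.

[6] M. Black, G. Fainekos, B. Hoxha, and D. Panagou, "Risk-aware fixed-time stabilization of stochastic systems under measurement uncertainty," arXiv:2403.20258, 2024.

[7] Ö. Bingöl, "From asymptotic to designer-assigned-time control: A review of stability notions, design mechanisms, and controller architectures," arXiv:2610.11964, 2026.

[8] G. Kreisselmeier, "Stabilization of linear systems in the presence of output measurement saturation," *Syst. Control Lett.*, vol. 29, 1996.

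[9] R. W. Brockett and D. Liberzon, "Quantized feedback stabilization of linear systems," *IEEE Trans. Autom. Control*, vol. 45, 2000.

[10] E. Yuceel, D. Liberzon, and S. Mitra, "Active localization of unstable systems with coarse information," arXiv:2602.06191, 2026.

[11] G. N. Nair and R. J. Evans, "Stabilizability of stochastic linear systems with finite feedback data rates," *SIAM J. Control Optim.*, vol. 43, 2004.

[12] M. Li, F. Liu, Y. Xiong, J. Xu, T. Liu, W. Yuan, and S. Jin, "How much sensing information is needed to control an unstable linear system?" arXiv:2606.31396, 2026.

[13] M. Horstein, "Sequential transmission using noiseless feedback," *IEEE Trans. Inf. Theory*, vol. 9, 1963.

[14] M. V. Burnashev and K. Sh. Zigangirov, "An interval estimation problem for controlled observations," *Probl. Inf. Transm.*, vol. 10, 1974.

[15] R. M. Karp and R. Kleinberg, "Noisy binary search and its applications," in *Proc. ACM-SIAM Symp. Discrete Algorithms*, 2007.

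[16] L. Gretta and E. Price, "Sharp noisy binary search with monotonic probabilities," arXiv:2311.00840, 2023.

[17] J. Wolfowitz, "The coding of messages subject to chance errors," *Illinois J. Math.*, vol. 1, 1957.

[18] H. C. Papadopoulos, G. W. Wornell, and A. V. Oppenheim, "Sequential signal encoding from noisy measurements using quantizers with dynamic bias control," *IEEE Trans. Inf. Theory*, vol. 47, 2001.

[19] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge University Press, 2006.

## Appendix I: Proof of Lemma 1

Assumption 1 is immediate, and Assumption 2 is classical for linear systems. For a strict-feedback model, the $i$th time derivative of $x^1$ equals $x^{i+1}$ plus a smooth function of $x^1,\dots,x^i$. The state is thus in bijection with $x^1$ and its first $n-1$ derivatives. A polynomial $x^1(t)$ that matches these data at both endpoints determines a bounded steering input.

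The proof of (4) is a sublevel-set argument of van der Corput type. In the linear case, use the coordinates $\xi^i=CA^{i-1}\xi$. In both cases use the maximum norm. These changes affect only $K$. For some $L'\ge1$,
$$\|\dot\xi\|\le L'\|\xi\|,\qquad|\dot\xi^i-\xi^{i+1}|\le L'\max_{l\le i}|\xi^l|\quad(i<n).$$
It suffices to treat a unit time interval and small $\eta$.

Put $\eta_i=\eta^{3^{1-i}}<1$. If $|\xi^1_t|\le\eta\|\xi_t\|$, consider the first index $l$ with $|\xi_t^l|>\eta_l\|\xi_t\|$. It shows that, for some $i<n$, the time $t$ belongs to
$$F_i=\Big\{t:\max_{l\le i}|\xi_t^l|\le\eta_i\|\xi_t\|,\ \ |\xi_t^{i+1}|>\eta_{i+1}\|\xi_t\|\Big\}.$$

Fix $i$ and write $b=\eta_{i+1}$, so that $\eta_i=b^3$. For small $\eta$ we have $L'b^2\le1/4$. Cover the unit interval by at most $17L'^2/b$ intervals of length at most $b/(16L'^2)$. Suppose one of them contains a time $t^*\in F_i$, and normalize $\|\xi_{t^*}\|=1$. On this interval $\|\xi_t-\xi_{t^*}\|\le b/(8L')$. Hence $\xi^{i+1}$ keeps its sign, and
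$$|\xi^{i+1}_t|\ge\frac{7b}8,\qquad L'\max_{l\le i}|\xi^l_t|\le\frac{3b}8.$$
So $\dot\xi^i$ has constant sign and modulus at least $b/2$. Membership in $F_i$ requires $|\xi_t^i|\le2b^3$, which can therefore hold for a time of at most $8b^2$ in this interval.

Summing gives $|F_i|\le136L'^2b\le136L'^2\eta_n$. This proves (4) with $\alpha=3^{1-n}$. ∎

## Appendix II: Proof of Lemma 2

The proof is the double count familiar from the Johnson bound in coding theory. Take $N$ members whose initial states are pairwise more than $D$ apart, and shrink their sets so that $|E_x|=\mu$.

Put $\eta=\lambda e^{LT}/D$. If two distinct chosen members have outputs within $\lambda$ at time $t$, then (2) gives $|C\xi_t|\le\eta\|\xi_t\|$. By (4), this holds for a time of at most
$$K(1+T)\eta^\alpha=\frac{\mu^2}{2QT}.$$

Let $N(t)$ count the chosen members with $t\in E_x$. Their outputs lie in at most $Q$ intervals of length $\lambda$. By the Cauchy–Schwarz inequality, at least $N(t)^2/Q$ ordered pairs of them, including equal pairs, have outputs within $\lambda$. Integrating in time and using Cauchy–Schwarz again gives
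$$\frac{(N\mu)^2}{QT}\le\int_0^T\frac{N(t)^2}{Q}\,dt\le N\mu+\frac{N^2\mu^2}{2QT}.$$
Hence $N\le2QT/\mu$. A maximal subfamily with initial states pairwise more than $D$ apart has the required properties. ∎
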